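# A Short Proof of the Error Bounds for Regularized Huber Covariance Estimation under Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Wei, and Zhao proved Frobenius and $\ell_1$ error bounds for a sparse, positive-definite covariance estimator based on the Huber loss, assuming only finite fourth moments. We give a short, self-contained proof of their theorem. Each entry of the empirical Huber score is nondecreasing and 1-Lipschitz, so its values at two points bound the excess loss from below everywhere. One Chernoff bound controls these values, and one tangent-line inequality then gives both rates. The argument needs no cone condition, localization, strong convexity, or subgradients. It also weakens the sample size requirement for the $\ell_1$ bound from $n\gtrsim\sqrt{s}\log d$ to $n\gtrsim\log d$, where $d$ is the dimension and $s$ is the number of nonzero covariances.**

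Keywords: Heavy tails, Sparse covariance matrix, Huber loss, U-statistics, Non-asymptotic bounds

## I. Introduction

Many procedures in statistics and signal processing start from an estimated covariance matrix. When the dimension is comparable to the sample size, the sample covariance is inaccurate, and structure such as sparsity must be exploited. This can be done by thresholding [1], or by $\ell_1$-penalized least squares with a log-determinant barrier [2] or an eigenvalue constraint [3].

Heavy tails create a second difficulty, since sample moments then concentrate poorly. Catoni [4] showed that a suitable M-estimator of a mean has sub-Gaussian deviations under a finite variance. The Huber loss [5] with a growing robustification parameter has the same property [6]. It yields entrywise covariance estimators [7], [8] that can be sparsified in a second step.

Yu, Wei, and Zhao [9] merged the two steps into one convex program. Their main result, [9, Theorem 9], bounds its error by $O(\sqrt{Ks\log d/n})$ in Frobenius norm and $O(s\sqrt{K\log d/n})$ in entrywise $\ell_1$ norm, where $K$ is a fourth-moment parameter. Since the Huber loss is linear in its tails, their proof finds a region where the empirical loss is strongly convex and then confines the estimator to that region. We show that both tasks can be avoided.

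### A. Contributions

- We prove [9, Theorem 9] in full from two one-sided inequalities per matrix entry. Beyond calculus, the proof uses only the inequalities of Jensen and Markov, a union bound, and the concavity of $\log\det$.
- The same proof gives the $\ell_1$ rate as soon as $n\gtrsim\log d$. Since $s\ge d$, the earlier condition $n\gtrsim\sqrt s\log d$ forces $d\lesssim n^2$, whereas the new one allows $d$ to be exponential in $n$.
- We recover the result for the eigenvalue-constrained estimator, [9, Theorem 10], without passing to a limit of barrier problems.

### B. Organization

Section II reviews the existing argument and the ideas that we borrow. Section III defines the estimator, and Section IV states the results. Section V treats the constrained estimator, and Section VI concludes. The Appendix contains the proofs. Its Subsections A–D form the whole proof of the main theorem.

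### C. Notation

Matrices are real, symmetric, and $d\times d$, and $\langle\mathbf X,\mathbf Y\rangle=\sum_{k,l}X_{kl}Y_{kl}$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are the entrywise $\ell_1$, $\ell_2$, and $\ell_\infty$ norms, and $\|\mathbf X\|_{1,\mathrm{off}}=\sum_{k\ne l}|X_{kl}|$. For an index set $\mathcal S$ with complement $\overline{\mathcal S}$, the matrix $\mathbf X_{\mathcal S}$ agrees with $\mathbf X$ on $\mathcal S$ and vanishes elsewhere. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constant factors.

## II. Prior Art: Analysis by Local Strong Convexity

### A. The existing argument

The only earlier proof of the theorem that we know is the one in [9]. It follows the framework of [10], in the localized form developed in [11] and applied to Huber regression in [12], [13]. It has four parts:

1. The subgradient optimality condition places the error in an $\ell_1$ cone [9, Lemma 11].
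2. An intermediate point between the estimator and the truth localizes the error, which is then bounded by a second use of the optimality condition [9, Lemma 12].
3. Chebyshev's inequality and Hoeffding's inequality for U-statistics give local strong convexity [9, Proposition 7].
4. A bias calculation and Bernstein's inequality for U-statistics bound the gradient at the truth [9, Lemma 8].

We replace parts 1 and 2 by a direct comparison of objective values, and parts 3 and 4 by one exponential moment, which we bound from scratch.

### B. Ideas that we reuse

Comparing the objective at the estimator and at the truth is the basic inequality of Lasso theory [14, Ch. 6]. Curvature conditions that are quadratic near the truth and linear far from it appear in [15]. The closest precedent for our lower bound is [16], where a population quantile loss is bounded below globally by a Huber-type function of the error.

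Bounding an exponentiated score by a quadratic is Catoni's method [4]. For its Huber versions, see [6, Theorem 5] and [8, Theorem 3.3]. Writing a U-statistic as an average of independent sums is due to Hoeffding [17, Sec. 5].

The step that we add is to evaluate the empirical score at two points far from the truth, rather than at the truth. These two values control the noise and the curvature together.

## III. Problem Formulation

Let $n,d\ge2$, and let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d. with unknown mean and covariance $\mathbf\Sigma^*$. For $i\ne j$, the variable
$$z_{ij}^{kl}=(x_{ik}-x_{jk})(x_{il}-x_{jl})/2$$
has mean $\Sigma^*_{kl}$. With $N=n(n-1)/2$ and $\alpha>0$, put
$$L_\alpha(\mathbf\Sigma)=\sum_{k,l}\frac1N\sum_{i<j}\rho_\alpha(\Sigma_{kl}-z_{ij}^{kl}),\qquad
\rho_\alpha(t)=\begin{cases}t^2/2,&|t|\le\alpha,\\ \alpha|t|-\alpha^2/2,&|t|>\alpha.\end{cases}$$
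For $\lambda,\tau>0$, the estimator $\widehat{\mathbf\Sigma}^+$ of [9] is any minimizer over $\mathbf\Sigma\succ\mathbf0$ of
$$F_\tau(\mathbf\Sigma)=L_\alpha(\mathbf\Sigma)-\tau\log\det\mathbf\Sigma+\lambda\|\mathbf\Sigma\|_{1,\mathrm{off}}.\tag{1}$$
We write $F_0$ for the objective without the barrier, defined on all symmetric matrices.

A minimizer of (1) exists. Indeed, up to a data-dependent additive constant, $L_\alpha(\mathbf\Sigma)$ is at least $\alpha\|\mathbf\Sigma\|_1$. Hence, up to the same constant, $F_\tau(\mathbf\Sigma)$ is at least $\sum_k(\alpha e_k-\tau\log e_k)$, where $e_k$ are the eigenvalues of $\mathbf\Sigma$. The sublevel sets are therefore compact.

## IV. Main Results

We list the assumptions, give a deterministic error bound on a good event, and then bound the probability of that event.

### A. Assumptions

Let $\mathcal S=\{(k,l):\Sigma^*_{kl}\ne0\}$ and $s=|\mathcal S|$. The assumptions are those of [9].

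**Assumption 1** (fourth moments). *The coordinates of $\mathbf x_1$ have finite fourth moments, and $K>0$ satisfies $\mathrm{Var}(z_{12}^{kl})\le K$ for all $k,l$.*

**Assumption 2** (positive-definiteness). *$\mathbf\Sigma^*\succ\mathbf0$. In particular, $\mathcal S$ contains the diagonal.*

Let $\psi=\rho_\alpha'$, the function that clips its argument to $[-\alpha,\alpha]$. Throughout, write
$$a=\frac\alpha2,\qquad \xi_{ij}^{kl}=\Sigma^*_{kl}-z_{ij}^{kl},\qquad g_{kl}(t)=\frac1N\sum_{i<j}\psi(t+\xi_{ij}^{kl}).$$
The score $g_{kl}(t)$ is the derivative of the $(k,l)$ term of $L_\alpha$ at $\Sigma^*_{kl}+t$. Without noise, we would have $g_{kl}(\pm a)=\pm a$.

**Definition 3.** For $\delta>0$, let $\mathcal E(\delta)$ be the event that
$$g_{kl}(a)\ge a-\delta\quad\text{and}\quad -g_{kl}(-a)\ge a-\delta\qquad\text{for all }k,l.$$

### B. Statistical Theory

The deterministic bound applies to every matrix whose objective value is no larger than that of the truth.

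**Proposition 4.** *Suppose that Assumption 2 and $\mathcal E(\delta)$ hold, that $\tau\ge0$, and that*
$$\delta+\tau\|(\mathbf\Sigma^*)^{-1}\|_\infty\le\lambda/2.\tag{2}$$
*Then every $\mathbf\Sigma$ in the domain of $F_\tau$ with $F_\tau(\mathbf\Sigma)\le F_\tau(\mathbf\Sigma^*)$ satisfies*
$$\begin{aligned}
\|\mathbf\Sigma-\mathbf\Sigma^*\|_1&\le6\lambda s&&\text{if }\alpha\ge6\lambda,\\
\|\mathbf\Sigma-\mathbf\Sigma^*\|_F&\le3\lambda\sqrt s&&\text{if }\alpha\ge6\lambda\sqrt s.
\end{aligned}$$

The next lemma is the only probabilistic step.

**Lemma 5.** *Under Assumption 1, for any $\alpha>0$ and $\delta=K/\alpha+9\alpha\log d/n$, we have $\Pr(\mathcal E(\delta))\ge1-2/d$.*

Together they give the main theorem with explicit constants.

**Theorem 6** (error bounds). *Suppose that Assumptions 1 and 2 hold. Let $c_\alpha,c_\tau>0$, $c_\lambda\ge2(c_\alpha^{-1}+9c_\alpha+c_\tau)$, and $C=6c_\lambda/c_\alpha$. Take*
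$$\alpha=c_\alpha\sqrt{\frac{Kn}{\log d}},\qquad
\lambda=c_\lambda\sqrt{\frac{K\log d}{n}},\qquad
0<\tau\le\frac{c_\tau}{\|(\mathbf\Sigma^*)^{-1}\|_\infty}\sqrt{\frac{K\log d}{n}}.$$
*With probability at least $1-2/d$, every minimizer of (1) satisfies both*
$$\|\widehat{\mathbf\Sigma}^+-\mathbf\Sigma^*\|_1\le6c_\lambda\, s\sqrt{\frac{K\log d}{n}}\qquad\text{if }n\ge C\log d,\tag{3}$$
$$\|\widehat{\mathbf\Sigma}^+-\mathbf\Sigma^*\|_F\le3c_\lambda\sqrt{\frac{Ks\log d}{n}}\qquad\text{if }n\ge C\sqrt s\log d.\tag{4}$$

Theorem 9 of [9] asserts these two rates, for the same estimator and the same orders of $\alpha,\lambda,\tau$, with probability $1-4/d$ when $n\gtrsim\sqrt s\log d$. Its constants are implicit, and its proof also takes the constants in $\lambda$ and in the sample size sufficiently large. Theorem 6 therefore contains it. The minimax lower bounds with which [9] compares these rates are separate results, which we do not revisit.

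## V. The Constrained Estimator

Positive-definiteness can also be imposed by a constraint, as in [3] and [9]:
$$\widehat{\mathbf\Sigma}_\epsilon\in\arg\min_{\mathbf\Sigma\succeq\epsilon\mathbf I}F_0(\mathbf\Sigma).\tag{5}$$
Proposition 4 uses no optimality condition, so it applies whenever $\mathbf\Sigma^*$ is feasible. This yields [9, Theorem 10].

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold and that $\mathbf\Sigma^*\succeq\epsilon\mathbf I$, where $\epsilon\ge0$. Take $\alpha,\lambda,C$ as in Theorem 6, with $c_\tau=0$. With probability at least $1-2/d$, every solution of (5) obeys the bounds (3) and (4), and the solution is unique if $n\ge2C\sqrt s\log d$.*

## VI. Conclusion

Two values of each score suffice to bound the empirical excess Huber loss below by a Huber function of the error, less a small multiple of its $\ell_1$ norm. Because this bound is global, the rates of [9] follow without first locating the estimator. The argument relies on the loss being a sum over entries, and does not directly cover regression with a general design.

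## Appendix A: Proofs of Statistical Theory

### A. A Technical Lemma

Define $H(\mathbf\Delta)=\sum_{k,l}\rho_a(\Delta_{kl})$, the Huber function with parameter $a=\alpha/2$ summed over entries.

**Lemma 8.** *On $\mathcal E(\delta)$, every matrix $\mathbf\Delta$ satisfies*
$$L_\alpha(\mathbf\Sigma^*+\mathbf\Delta)-L_\alpha(\mathbf\Sigma^*)\ge H(\mathbf\Delta)-\delta\|\mathbf\Delta\|_1.$$

*Proof:* Like $\psi$, the function $g=g_{kl}$ is nondecreasing and 1-Lipschitz. Thus $g(t)\ge g(a)$ for $t\ge a$, and $g(t)\ge g(a)-(a-t)$ for $0\le t\le a$. Since $g(a)\ge a-\delta$,
$$g(t)\ge\min(t,a)-\delta=\rho_a'(t)-\delta\qquad(t\ge0).$$
The same reasoning applies to $t\mapsto-g(-t)$. Integrating, for either sign of $\Delta_{kl}$,
$$\int_0^{\Delta_{kl}}g_{kl}(t)\,dt\ge\rho_a(\Delta_{kl})-\delta|\Delta_{kl}|.$$
Summing over $k,l$ proves the claim. ∎

### B. Proof of Proposition 4

*Proof:* Put $\mathbf\Delta=\mathbf\Sigma-\mathbf\Sigma^*$, $H=H(\mathbf\Delta)$, $A=\|\mathbf\Delta_{\mathcal S}\|_1$, and $B=\|\mathbf\Delta_{\overline{\mathcal S}}\|_1$. Since $\overline{\mathcal S}$ contains no diagonal entry, the triangle inequality gives
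$$\|\mathbf\Sigma\|_{1,\mathrm{off}}-\|\mathbf\Sigma^*\|_{1,\mathrm{off}}\ge B-A.$$
When the barrier is present, concavity gives
$$\log\det\mathbf\Sigma-\log\det\mathbf\Sigma^*\le\langle(\mathbf\Sigma^*)^{-1},\mathbf\Delta\rangle\le\|(\mathbf\Sigma^*)^{-1}\|_\infty(A+B).$$
Combining these bounds with Lemma 8 and (2),
$$0\ge F_\tau(\mathbf\Sigma)-F_\tau(\mathbf\Sigma^*)\ge H-\tfrac\lambda2(A+B)+\lambda(B-A).\tag{6}$$

Under either condition on $\alpha$ we have $3\lambda\le a$. The tangent to the convex function $\rho_a$ at $3\lambda$ then gives $3\lambda|t|\le\rho_a(t)+\frac92\lambda^2$ for all $t$. Rearranging (6) and summing the tangent inequality over $\mathcal S$, we obtain
$$2H+\lambda B\ \le\ 3\lambda A\ \le\ H+\tfrac92\lambda^2s.$$
Hence $H+\lambda B\le\frac92\lambda^2s$, and
$$\lambda\|\mathbf\Delta\|_1=\lambda A+\lambda B\le\tfrac32\lambda^2s+\tfrac13H+\lambda B\le6\lambda^2s.$$

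If $\alpha\ge6\lambda\sqrt s$, then $H\le\frac92\lambda^2s\le a^2/2=\rho_a(a)$. So no entry of $\mathbf\Delta$ exceeds $a$ in absolute value, and $\|\mathbf\Delta\|_F^2=2H\le9\lambda^2s$. ∎

### C. Proof of Lemma 5

*Proof:* Fix $k,l$ and drop these indices. Set
$$u_{ij}=-\frac{\xi_{ij}}\alpha,\qquad v_{ij}=\frac{a-\psi(a+\xi_{ij})}\alpha,\qquad V=\frac1N\sum_{i<j}v_{ij}=\frac{a-g(a)}\alpha.$$
Then $\mathbb E[u_{ij}]=0$, $\mathbb E[u_{ij}^2]\le K/\alpha^2$, and $v_{ij}$ is $u_{ij}$ clipped to $[-\frac12,\frac32]$.

For $|v|\le\frac32$, the exponential series and the bound $(q+2)!\ge2\cdot3^q$ give
$$e^v\le1+v+\frac{v^2}2\sum_{q\ge0}2^{-q}=1+v+v^2.$$
This parabola has its minimum at $-\frac12$, so clipping its argument to $[-\frac12,\frac32]$ cannot increase its value. Therefore
$$\mathbb E[e^{v_{ij}}]\le\mathbb E[1+u_{ij}+u_{ij}^2]\le e^{K/\alpha^2}.\tag{7}$$

Let $m=\lfloor n/2\rfloor\ge n/3$. Since $v_{ij}=v_{ji}$, averaging over all permutations $\pi$ of $\{1,\dots,n\}$ gives
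$$mV=\frac1{n!}\sum_\pi\sum_{q=1}^m v_{\pi(2q-1),\pi(2q)}.$$
The terms of each inner sum use disjoint pairs of observations and are thus independent. By Jensen's inequality and (7), $\mathbb E[e^{mV}]\le e^{mK/\alpha^2}$. Markov's inequality now yields
$$\Pr\big(g(a)<a-\delta\big)=\Pr(V>\delta/\alpha)\le e^{m(K/\alpha^2-\delta/\alpha)}=d^{-9m/n}\le d^{-3}.$$
Replacing every $\xi_{ij}$ by $-\xi_{ij}$ turns $g(a)$ into $-g(-a)$, which therefore obeys the same bound. A union bound over the $2d^2$ inequalities completes the proof. ∎

### D. Proof of Theorem 6

*Proof:* The value of $\delta$ in Lemma 5 is $(c_\alpha^{-1}+9c_\alpha)\sqrt{K\log d/n}$, so (2) holds by the choice of $c_\lambda$. Since $\alpha/(6\lambda)=n/(C\log d)$, the sample size conditions in (3) and (4) are the two conditions on $\alpha$ in Proposition 4. Every minimizer satisfies $F_\tau(\widehat{\mathbf\Sigma}^+)\le F_\tau(\mathbf\Sigma^*)$. The proposition thus gives both bounds on $\mathcal E(\delta)$, which has probability at least $1-2/d$ by Lemma 5. ∎

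### E. Proof of Theorem 7

*Proof:* A solution exists because $F_0$ is continuous and coercive and the feasible set is closed. Since $\mathbf\Sigma^*$ is feasible, the preceding proof with $\tau=0$ gives the error bounds on $\mathcal E(\delta)$.

For uniqueness, stay on this event and let $n\ge2C\sqrt s\log d$. Then $3\lambda\sqrt s\le a/2$ and $\delta\le\lambda/2\le a/12$. Suppose that two solutions have different errors $t_1<t_2$ in entry $(k,l)$. The Frobenius bound gives $|t_1|\le a/2$.

The function $F_0$ is a sum of convex functions and is constant on the segment joining the solutions, so every summand is affine there. In particular, each map $t\mapsto\rho_\alpha(t+\xi_{ij}^{kl})$ is affine on $[t_1,t_2]$. This forces $|t_1+\xi_{ij}^{kl}|\ge2a$, and hence $|\xi_{ij}^{kl}|\ge3a/2$, for all $i<j$.

The difference $\psi(\xi+a)-\psi(\xi-a)$ is the length of $[\xi-a,\xi+a]\cap[-2a,2a]$, which is at most $3a/2$ when $|\xi|\ge3a/2$. Thus $g_{kl}(a)-g_{kl}(-a)\le3a/2$. On $\mathcal E(\delta)$, however, this quantity is at least $2a-2\delta\ge11a/6$, a contradiction. ∎

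## References

[1] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, no. 6, pp. 2577–2604, 2008.

[2] A. J. Rothman, "Positive definite estimators of large covariance matrices," *Biometrika*, vol. 99, no. 3, pp. 733–740, 2012.

[3] L. Xue, S. Ma, and H. Zou, "Positive-definite $\ell_1$-penalized estimation of large covariance matrices," *J. Amer. Statist. Assoc.*, vol. 107, no. 500, pp. 1480–1491, 2012.

[4] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, pp. 1148–1185, 2012.

[5] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, no. 1, pp. 73–101, 1964.

[6] J. Fan, Q. Li, and Y. Wang, "Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions," *J. R. Stat. Soc. Ser. B*, vol. 79, no. 1, pp. 247–265, 2017. arXiv:1410.2150.

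[7] M. Avella-Medina, H. S. Battey, J. Fan, and Q. Li, "Robust estimation of high-dimensional covariance and precision matrices," *Biometrika*, vol. 105, no. 2, pp. 271–284, 2018.

[8] Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou, "User-friendly covariance estimation for heavy-tailed distributions," *Statist. Sci.*, vol. 34, no. 3, pp. 454–471, 2019. arXiv:1811.01520.

[9] J. Yu, Q. Wei, and Z. Zhao, "Large covariance matrix estimation under heavy tails via regularized Huber's M-estimation," manuscript.

[10] S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statist. Sci.*, vol. 27, no. 4, pp. 538–557, 2012.

[11] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," *Ann. Statist.*, vol. 46, no. 2, pp. 814–841, 2018.

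[12] Q. Sun, W.-X. Zhou, and J. Fan, "Adaptive Huber regression," *J. Amer. Statist. Assoc.*, vol. 115, no. 529, pp. 254–265, 2020.

[13] X. Pan, Q. Sun, and W.-X. Zhou, "Iteratively reweighted $\ell_1$-penalized robust regression," *Electron. J. Statist.*, vol. 15, 2021. arXiv:1907.04027.

[14] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*. Springer, 2011.

[15] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, pp. 559–616, 2015.

[16] O. H. Madrid Padilla and S. Chatterjee, "Risk bounds for quantile trend filtering," *Biometrika*, vol. 109, 2022. arXiv:2007.07472.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
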